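# Selecting Anchor Points for Gaussian Kernel Preconditioners from a Few Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the anchor points of a Nyström preconditioner can be selected by pivoting on a sketch that reads only a few columns of a Gaussian kernel matrix. The answer depends on the dimension. On the line, any $k$ columns suffice: for every dataset of diameter $D$ bandwidths, strong pivoting returns $k$ anchors whose error is within $O(e^{4D^2}kn)$ of the best rank $k$ error. No randomness or incoherence is needed, the range of the sketch may be exponentially inaccurate, and the constant $4$ is optimal. Plain pivoting adds a factor polynomial in the spread of the points, and it can fail exponentially when the spread is unrestricted. In the plane, a uniformly sampled sketch needs $\Omega(n)$ nonzero entries to keep the condition number close to one. On two concentric circles, a sparse sketch can leave an error proportional to $n$ however many anchors are requested.

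## 1 Introduction

Let $X\subset\mathbb R^d$ consist of $n$ distinct points, and let $K$ be the matrix with entries $e^{-\|x-x'\|^2/h^2}$, $x,x'\in X$. Kernel ridge regression requires solving
$$(K+\beta I)\alpha=y,\qquad \beta>0 .$$
Shabat, Choshen, Ben Or and Carmel [18] precondition this system with $\tilde K+\beta I$, where $\tilde K$ is the Nyström approximation on $k$ data points, called anchors. They show that
$$\|K-\tilde K\|\le M\lambda_{k+1}(K)\tag{1}$$
implies a condition number of at most $1+M\lambda_{k+1}(K)/\beta$.

The anchors are the pivot rows of a sketch $K\Omega$. The theory in [18] concerns an interpolative decomposition of the whole matrix. Most of the experiments use a much cheaper procedure [18, Algorithm 2], in which each of the $l$ columns of $\Omega$ has only $r$ nonzero entries. This sketch reads at most $rl$ columns of $K$, although any of the $n$ points can become an anchor.

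For a general matrix such a procedure cannot guarantee (1), as a diagonal matrix shows. The columns of a Gaussian kernel matrix, however, are translates of one entire function, so the columns that were read carry information about the others. The question of this paper is whether pivoting extracts it. *Can the sparse selection satisfy (1) on every dataset of bounded diameter, with polynomial $M$, while reading a number of columns independent of $n$?*

### 1.1 Related work

Pivoting on a sketch is usually analyzed by first showing that the range of the sketch approximates the matrix [14]. For uniformly sampled columns this requires incoherence [6, 12], or factors whose columns are incoherent or sparse [7]. Xia [19] combines sampling with alternating pivoting and reports high accuracy for kernel matrices. Pivoting that only inspects the current rows and columns can fail on diagonal matrices [8], and a similar stall has been observed for Gaussian kernels on separated clusters [5]. The planar examples below have diameter at most $2h$ and do not rely on separation.

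For plain pivoted QR and pivoted Cholesky, the general bounds are exponential in $k$ [13, 15], and Kahan's matrix shows that this is necessary (see [8]). The exponential bound is also the one used for univariate Gaussian kernel preconditioners in [11].

Gaussian interpolation on the line tends to polynomial interpolation as $h\to\infty$ [10], and the corresponding spectral asymptotics appear in [2]. The Harish-Chandra–Itzykson–Zuber integral [16, 17] was applied to univariate Gaussian interpolation by Bos and De Marchi [3], for the asymptotics of optimal nodes, and by Yarotsky [20], for error formulas. It is used here to compare the pivots of different sketches, at fixed $h$ and uniformly in $k$. The proof of Theorem 4.8 adapts an averaging argument of Andrievskii and Nazarov [1] for Leja points.

### 1.2 Contributions

Let $D$ be the diameter of $X$ divided by $h$. The answer to the question is yes for $d=1$ and no for every $d\ge2$.

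- On the line, strong pivoting with parameter $f$ on **any** $k$ distinct columns gives (1) with $M=1+f^2e^{4D^2}k(n-k)$ (Theorem 4.3). The constant $4$ is optimal (Theorem 4.6).
- On the line, for bounded $D$, plain pivoting gives a factor polynomial in $n$ and in the ratio of the diameter to the smallest gap (Theorem 4.8). Without a bound on that ratio it can lose a factor of order $(3/2)^k$, even with a dense sketch (Theorem 4.9). Both results also cover pivoted Cholesky.
- In the plane, the sparse selection can have condition number at least $1+n/(40rl\beta)$ on a dataset for which $O(\log n)$ anchors suffice (Theorem 4.10). Its error can also exceed $10^{-4}n$ for arbitrarily large $k$ (Theorem 4.12), whereas uniformly random anchors always have expected error at most $n/\sqrt k$.

All statements are in exact arithmetic.

## 2 Preliminaries

### 2.1 Notation

The data are rescaled so that $h=1$, and $1\le k<n$. For finite sets $A,B\subset\mathbb R^d$, let $K(A,B)=(e^{-\|a-b\|^2})_{a\in A,b\in B}$. The eigenvalues of $K=K(X,X)$ are $\lambda_1\ge\dots\ge\lambda_n>0$, and $\|\cdot\|$ is the spectral norm. An *exchange* of $A\subset X$ replaces one $s\in A$ by one $x\in X\setminus A$.

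For $A=\{a_1,\dots,a_k\}\subset\mathbb R$ and $s\in A$, put
$$\Delta(A)=\prod_{i<j}(a_j-a_i),\qquad \omega_A(x)=\prod_{a\in A}(x-a),\qquad L^A_s(x)=\prod_{a\in A\setminus\{s\}}\frac{x-a}{s-a}.$$
Exchanging $s$ for $x$ multiplies $|\Delta(A)|$ by $|L^A_s(x)|$.

### 2.2 Nyström Approximation

For a finite set $S\subset\mathbb R^d$, define
$$\tilde K_S=K(X,S)K(S,S)^{-1}K(S,X),\qquad E_S=K-\tilde K_S .$$
The matrix $E_S$ is positive semidefinite and decreases when $S$ grows. For $|S|\le k$ and $x\in X\setminus S$,
$$(E_S)_{xx}=\frac{\det K(S\cup x,S\cup x)}{\det K(S,S)},\qquad \lambda_{k+1}\le\|E_S\|\le\operatorname{tr}E_S.\tag{2}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel. The functions $x^\alpha e^{-\|x\|^2}$ are orthogonal in $\mathcal H$, with squared norms $\alpha!/2^{|\alpha|}$. The matrix $E_S$ is the kernel matrix of the subspace of functions that vanish on $S$. Hence every such function $g\neq0$ satisfies
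$$\|E_S\|\ge\|g\|_{\mathcal H}^{-2}\sum_{x\in X}g(x)^2.\tag{3}$$

For nonempty $S\subset X$, let $\operatorname{cond}(S)$ be the ratio of the extreme eigenvalues of $(\tilde K_S+\beta I)^{-1}(K+\beta I)$. The smallest eigenvalue is $1$, and $\operatorname{cond}(S)\le1+\|E_S\|/\beta$ [18, Theorem 4.5].

### 2.3 Rank revealing factorizations

The following is [13, Lemma 3.1 and Theorem 3.2], applied to $K^{1/2}$.

**Lemma 2.1.** *Let $S\subset X$, $|S|=k$ and $\gamma\ge1$. If no exchange multiplies $\det K(S,S)$ by more than $\gamma$, then $\|E_S\|\le(1+\gamma k(n-k))\lambda_{k+1}$.*

**Remark 2.2.** A factor of order $k(n-k)$ is the benchmark in this paper. The square-root factor stated in [18] is derived from a CUR lemma whose middle matrix is not $K(S,S)^{-1}$. For Nyström approximations of general matrices, a factor of order $n/k$ is unavoidable [4, Theorem 9.1].

### 2.4 The Harish-Chandra–Itzykson–Zuber integral

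**Lemma 2.3** ([16, 17]). *Let $A,B\subset\mathbb R$ have $k$ elements each, and let $U$ be a Haar distributed $k\times k$ unitary matrix. Then*
$$\det\big(e^{2a_ib_j}\big)=c_k\,\Delta(A)\Delta(B)\,H(A,B),$$
*where $c_k=\prod_{j=0}^{k-1}2^j/j!$ and $H(A,B)=\mathbb E\exp\big(2\sum_{i,j}|U_{ij}|^2a_ib_j\big)$.*

The rows and columns of $(|U_{ij}|^2)$ sum to one, so equivalently
$$\det K(A,B)=c_k\,\Delta(A)\Delta(B)\,G(A,B),\qquad G(A,B)=\mathbb E\exp\Big(-\sum_{i,j}|U_{ij}|^2(a_i-b_j)^2\Big).\tag{4}$$
The functions $G$ and $H$ are positive, continuous and symmetric in each list of points. They remain defined when points coincide.

## 3 Description of the algorithm

Given $\Omega\in\mathbb R^{n\times l}$, form $Y=K\Omega$. For $A\subset X$, let $Y_A$ consist of the corresponding rows, and put $\operatorname{vol}(A)=\det(Y_AY_A^T)^{1/2}$. The anchors are chosen by one of two rules.

- **Strong pivoting**, with parameter $1\le f\le2$, returns a set $S$ of $k$ points such that $\operatorname{vol}(S)>0$ and no exchange multiplies the volume by more than $f$. This is the stopping condition of strong rank revealing QR.
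- **Plain pivoting** adds $k$ points one at a time, each maximizing the volume. This is pivoted QR applied to $Y^T$.

If $\operatorname{rank}\Omega<k$, both rules stop at $\operatorname{rank}\Omega$ anchors. Pivoted Cholesky is plain pivoting with $\det K(A,A)^{1/2}$ in place of $\operatorname{vol}(A)$. All results hold for every output these rules allow.

In the *sparse sketch* of [18], each column of $\Omega$ has random signs in $r$ uniformly chosen positions. For $r=1$, the matrix $Y$ consists of sampled columns of $K$, up to sign.

**Definition 3.1.** Let $X\subset\mathbb R$ be ordered increasingly. The matrix $\Omega$ is *sign consistent* if, for each set $Q$ of its columns, the minors $\det\Omega(B,Q)$ with $B\subset X$, $|B|=|Q|$, do not take both signs.

**Remark 3.2.** Every sketch with $r=1$ is sign consistent, including $\Omega=I$. For larger $r$, a sign consistent sketch is obtained by sorting the sampled points and summing them in consecutive groups with positive weights.

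## 4 Theoretical Analysis

This section first treats the line, where Lemma 4.1 shows that exchange ratios hardly depend on the sketch. Section 4.3 then shows what changes in the plane.

### 4.1 Strong Pivoting on the Line

In Sections 4.1 and 4.2, $X\subset\mathbb R$ has diameter $D$.

**Lemma 4.1.** *Let $\Omega$ be sign consistent, and let $A\subset X$ satisfy $|A|\le\operatorname{rank}\Omega$. Then $\operatorname{vol}(A)>0$. If $A'$ is obtained by exchanging $s$ for $x$, then*
$$\frac{\operatorname{vol}(A')}{\operatorname{vol}(A)}=|L^A_s(x)|\,e^{\theta},\qquad|\theta|\le\min\{D^2,\,2D|x-s|\}.$$
*The same holds with $\det K(A,A)^{1/2}$ in place of $\operatorname{vol}(A)$.*

*Proof.* Write $\tau=\min\{D^2,2D|x-s|\}$. Every $b\in X$ satisfies $|(x-b)^2-(s-b)^2|\le\tau$. The exchange changes the exponent in (4) by a convex combination of such differences. Therefore
$$e^{-\tau}\le G(A',B)/G(A,B)\le e^\tau\qquad\text{for all }B\subset X,\ |B|=|A|.\tag{5}$$
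By the Cauchy–Binet formula, $\operatorname{vol}(A)^2=\sum_Q\det Y(A,Q)^2$, and
$$\det Y(A,Q)=c_{|A|}\,\Delta(A)\sum_B\Delta(B)\,G(A,B)\det\Omega(B,Q).\tag{6}$$
Since $\Delta(B)>0$, the nonzero terms of each sum have one sign. Some sum is nonzero by the rank assumption. Applying (5) term by term proves the claim for $\operatorname{vol}$. For $\det K(A,A)$, apply (5) once in each argument of $G$. ∎

The next lemma describes the addition of a point.

**Lemma 4.2.** *Let $|A|=|B|=k$, $x\notin A$ and $y\notin B$, with all points in an interval of length $D$. With $x$ and $y$ listed last,*
$$\frac{\det K(A\cup x,B\cup y)}{\det K(A,B)}=\frac{2^k}{k!}\,\omega_A(x)\,\omega_B(y)\,e^\theta,\qquad|\theta|\le2D^2 .$$

*Proof.* Center the interval at $0$. By Lemma 2.3,
$$e^\theta=e^{-x^2-y^2}H(A\cup x,B\cup y)/H(A,B).$$
Let $W=U\operatorname{diag}(B,y)U^*$, with $U$ Haar distributed of order $k+1$. Let $W_0$ be its leading $k\times k$ block, with eigenvalues $\hat B$. Then
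$$H(A\cup x,B\cup y)=\mathbb E\exp\big(2\operatorname{tr}(\operatorname{diag}(A)W_0)+2xW_{k+1,k+1}\big).$$
Both $|2xW_{k+1,k+1}|$ and $x^2+y^2$ are at most $D^2/2$. The law of $W_0$ is invariant under unitary conjugation, so $\mathbb E\exp(2\operatorname{tr}(\operatorname{diag}(A)W_0))=\mathbb E\,H(A,\hat B)$.

Both $B$ and $\hat B$ interlace $B\cup y$. In increasing order they therefore satisfy $\sum_j|b_j-\hat b_j|\le D$. As $|a_i|\le D/2$, the definition of $H$ gives $|\ln H(A,\hat B)-\ln H(A,B)|\le D^2$. The three errors add up to at most $2D^2$. ∎

The following theorem is the main positive result.

**Theorem 4.3.** *Let $\Omega$ be sign consistent, of rank at least $k$. For example, let $Y$ consist of any $k$ distinct columns of $K$. Then strong pivoting returns a set $S$ with*
$$\|K-\tilde K_S\|\le\big(1+f^2e^{4D^2}k(n-k)\big)\lambda_{k+1}.$$

*Proof.* The stopping condition and Lemma 4.1 give $|L^S_s(x)|\le fe^{D^2}$ for all $s\in S$ and $x\in X\setminus S$. By the last part of the same lemma, no exchange multiplies $\det K(S,S)$ by more than $f^2e^{4D^2}$. Lemma 2.1 completes the proof. ∎

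**Corollary 4.4.** *On the line, every outcome of the sparse sketch with $r=1$ that contains $k$ distinct columns gives, after strong pivoting,*
$$\operatorname{cond}(S)\le1+\big(1+f^2e^{4D^2}k(n-k)\big)\lambda_{k+1}/\beta .$$

*Proof.* Combine Remark 3.2, Theorem 4.3 and the bound on $\operatorname{cond}(S)$ in Section 2.2. ∎

**Remark 4.5.** Theorem 4.3 holds even when the sampled points are poor anchors and the range of the sketch is inaccurate. Let $Y=K(X,J)$, where the $k$ points of $J$ lie in the left half of the interval spanned by $X$, and let $y=\max X$. Let $t^2$ be the infimum of $\sum_{x\in X}\omega_Z(x)^2$ over $k$-point subsets $Z$ of that interval.

Chebyshev nodes give $t\le2\sqrt n(D/4)^k$, so $|\omega_J(y)|\ge2^{k-1}t/\sqrt n$. By (2) and Lemma 4.2, $\lambda_{k+1}\le e^{2D^2}2^kt^2/k!$. The same lemma gives
$$\operatorname{dist}\big(K(X,y),\operatorname{range}Y\big)^2=\frac{\sum_{|A|=k}\sum_{x\notin A}\det K(A\cup x,J\cup y)^2}{(k+1)\sum_{|A|=k}\det K(A,J)^2}\ge\frac{e^{-4D^2}}{k+1}\Big(\frac{2^k}{k!}\,\omega_J(y)\,t\Big)^2 .$$
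Using also $\|E_J\|\ge(E_J)_{yy}$, it follows that
$$\frac{\|E_J\|}{\lambda_{k+1}}\ge\frac{e^{-4D^2}4^{k-1}}{n},\qquad\frac{\|K-YY^\dagger K\|}{\lambda_{k+1}}\ge\frac{e^{-4D^2}2^{k-1}}{\sqrt{n(k+1)}} .$$
Thus an analysis through the accuracy of the range cannot give a polynomial factor.

The next theorem shows that no bound of the form $\operatorname{poly}(n,k)\,e^{cD^2}$ holds with $c<4$.

**Theorem 4.6.** *Let $D>0$, $k\ge\max\{3,16D^2\}$ and $n=20k^2$. There is a dataset of diameter $D$ on which the sparse sketch with $r=1$, $l=k$ and strong pivoting gives, with probability at least $0.9$,*
$$\|E_S\|\ge\frac{e^{4D^2}}{40f^2n}\,\lambda_{k+1}.$$

*Proof.* Let $\delta>0$ be small. The right cluster $R$ consists of the $k-1$ points $D-j\delta$, $0\le j\le k-2$. For $x\in R$ write $\prod_{z\in R\setminus\{x\}}|x-z|=\pi_x\delta^{k-2}$, and let $\pi_*=\min_x\pi_x$. The left cluster consists of the other $n-k+1$ points, equally spaced in $[0,a\delta^{k-2}]$ including both endpoints, where
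$$a=4f\pi_*e^{-D^2}D^{3-k}.$$
With probability at least $1-3k^2/(2n)\ge0.9$, the sample $J$ consists of $k$ distinct left points. Assume this. The limits below are taken as $\delta\to0$, and are uniform over the finitely many index sets.

Every $k$-point subset contains a left point. If it contains $i\ge3$ of them, exchanging one for an unused right point multiplies the volume by a quantity of order $\delta^{-(k-1)(i-2)}$.

Suppose it contains exactly one. Exchange a right point with $\pi_x=\pi_*$ for the endpoint of the left cluster farther from that point. Then $|L|\ge(1-o(1))aD^{k-3}/(2\pi_*)$. Also $G(A,J)=(1+o(1))\exp(-\sum_ia_i^2)$, so $G$ is multiplied by $(1+o(1))e^{D^2}$. The volume therefore grows by a factor of at least $2f-o(1)$.

Hence, for small $\delta$, the output $S$ has exactly two left points and omits one $x\in R$. Let $g_{m,i}$ be the value of $G(A,A)$ for a list of $i$ zeros and $m-i$ copies of $D$. By (2) and (4),
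$$\|E_S\|\ge(E_S)_{xx}\ge(1-o(1))\frac{2^k}{k!}\big(D^2\pi_*\delta^{k-2}\big)^2\frac{g_{k+1,2}}{g_{k,2}},$$
$$\lambda_{k+1}\le\operatorname{tr}E_{R\cup\{0\}}\le(1+o(1))\,n\,\frac{2^k}{k!}\big(a\delta^{k-2}D^{k-1}\big)^2\frac{g_{k+1,2}}{g_{k,1}} .$$
The quotient is at least $(1-o(1))\,e^{2D^2}g_{k,1}/(16f^2n\,g_{k,2})$.

By (4), $g_{k,i}=e^{-2iD^2}\,\mathbb E\exp\big(2D^2\sum_{p,q\le i}|U_{pq}|^2\big)$, so $g_{k,1}\ge e^{-2D^2}$. Hölder's inequality and $\mathbb E|U_{11}|^{2j}=j!/(k(k+1)\cdots(k+j-1))$ give
$$e^{4D^2}g_{k,2}\le\mathbb E\,e^{8D^2|U_{11}|^2}\le\sum_{j\ge0}(8D^2/k)^j\le2 .$$
The quotient is thus at least $(1-o(1))e^{4D^2}/(32f^2n)$. ∎

**Remark 4.7.** Sign consistency cannot simply be dropped. Take $X=\{0,\pm1,\pm(1+\varepsilon),\pm(1+2\varepsilon)\}$ and $k=3$. Let the columns of $\Omega$ be $e_x-e_{-x}$ for the three positive points $x$. The row of $Y$ at $0$ vanishes, so $0$ is never selected. As $\varepsilon\to0$, Lemma 4.2 keeps $(E_S)_{00}$ bounded below, while $\lambda_4\to0$.

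### 4.2 Plain Pivoting on the Line

The $O(nl^2)$ cost in [18] is that of plain pivoting, which is reported there to perform much like strong pivoting. Define the *spread* $\sigma$ of $X$ as $D$ divided by the smallest distance between two points of $X$.

**Theorem 4.8.** *Let $S$ be returned by plain pivoting on a sign consistent sketch of rank at least $k$, or by pivoted Cholesky. Then*
$$\|K-\tilde K_S\|\le\big(1+4e^{18D^2}\sigma^6k(n-k)\big)\lambda_{k+1}.$$

*Proof.* Let $s_1,\dots,s_k$ be the pivots, and put $p_i(z)=\prod_{t<i}|z-s_t|$. Lemma 4.1 gives
$$p_i(z)\le e^{2D|z-s_i|}\,p_i(s_i),\qquad z\in X.\tag{7}$$
Fix $j\le k$ and $x\in X\setminus S$, and write $L=|L^S_{s_j}(x)|$. By Lemmas 4.1 and 2.1, it suffices to prove $L\le2e^{8D^2}\sigma^3$. Translate and reflect so that $s_j=0<x$.

For $j<i\le k+1$, let $T_i=\{s_i,\dots,s_k,x\}$. Let $b_i$ be its smallest positive element, and let $-a_i$ be its largest negative element if there is one. Let $\mu_i$ be the probability measure on $\{-a_i,b_i\}$ with mean zero, or the unit mass at $b_i$ if $T_i$ has no negative element. Put
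$$q_i(z)=\ln\frac{p_i(z)}{p_j(0)\prod_{j<t<i}|s_t|},\qquad\Phi_i=\int q_i\,d\mu_i .$$
Then $\Phi_{k+1}=\ln(xL)$. Since $\int|z|\,d\mu_{j+1}\le2b_{j+1}\le2x$, inequality (7) and Jensen's inequality give $\Phi_{j+1}\le2D^2+\ln(2x)$. For $j<i\le k$,
$$\Phi_{i+1}-\Phi_i=\int\ln|1-z/s_i|\,d\mu_{i+1}(z)+\int q_i\,d(\mu_{i+1}-\mu_i).\tag{8}$$

*The first integral.* If $\mu_i=\mu_{i+1}$, it is nonpositive. Indeed, $1-z/s_i$ is then positive on the support of $\mu_{i+1}$ and has mean at most $1$.

Suppose next that $s_i=b_i<b_{i+1}$, and put $u=b_{i+1}/b_i$. If there is no negative element, the integral is $\ln(u-1)\le\ln u$. Otherwise, with $v=a_{i+1}/b_{i+1}$, it equals
$$\frac{\ln(1+uv)+v\ln(u-1)}{1+v}\le\frac32\ln u .$$
This inequality follows from $\ln(1+uv)\le\frac32\ln u+vu^{-1/2}$ and
$$\tfrac32\ln u-\ln(u-1)=\ln\tfrac u{u-1}+\ln\sqrt u\ \ge\ u^{-1}+1-u^{-1/2}\ \ge\ u^{-1/2}.$$
By symmetry, the bound is $\frac32\ln(a_{i+1}/a_i)$ when $a_i<a_{i+1}$. Finally, if $s_i$ is the only negative element of $T_i$, the integral is $\ln((a_i+b_i)/a_i)\le\ln(D/a_i)$. These bounds telescope on each side of $0$, and their sum is at most $3\ln\sigma$.

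*The second integral.* The measure $\mu_i$ is obtained from $\mu_{i+1}$ by moving mass to $s_i$ only. By (7), the integral is at most $2D$ times the cost of this move, measured as mass times distance.

When one endpoint moves inward by $w$, its mass contributes at most $w$. The mass taken from the other endpoint, if there is one, contributes the same amount, because the mean stays zero. The step that introduces the first negative element costs $b_i\le D$. The inward movements total at most $D$, so the total cost is at most $3D$.

Summing (8) gives $\ln(xL)\le2D^2+\ln(2x)+3\ln\sigma+6D^2$, as required. ∎

For bounded $D$ and $\sigma\le\operatorname{poly}(n)$, this replaces the general exponential factor by a polynomial one. Some restriction on the points is necessary, because Kahan's phenomenon occurs among Gaussian kernel matrices.

**Theorem 4.9.** *For every odd $k\ge3$ there are $k+1$ points on the line for which all the procedures in Theorem 4.8 give*
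$$\|E_S\|\ge\tfrac12(3/2)^{k-3}\lambda_{k+1}.$$
*Given $l\ge k$, the points can be chosen so that this also holds, with probability at least $0.99$, for plain pivoting with a standard Gaussian $\Omega\in\mathbb R^{n\times l}$.*

*Proof.* Write $k=2m+1$. Let $z_0=0$ and $z_i=(-2)^i$ for $1\le i\le m$. Fix $\gamma>1$ with $\gamma^{2m}<2$. Put $P_j(i)=w_i\prod_{t<j}|z_i-z_t|$, where $w_0=1$ and the other weights are defined by $P_i(i)=\gamma P_i(i+1)$.

For $t<i$ we have $|z_{i+1}-z_t|\ge3\cdot2^{i-1}\ge|z_i-z_t|$. Hence
$$P_j(i)\ge\gamma P_j(i+1),\qquad j\le i<m.\tag{9}$$
Take the $m+1$ pairs $\{z_i,z_i+\varepsilon u_i\}$, where $u_i=w_i/\prod_{t\ne i}|z_i-z_t|$, and multiply all points by $\eta$. First $\varepsilon$ and then $\eta$ will be chosen small.

As $\eta\to0$, every exchange ratio tends to $|L^A_s(x)|$, which does not depend on $\eta$. For the procedures of Theorem 4.8 this holds uniformly, by Lemma 4.1. For Gaussian $\Omega$ it holds almost surely, by (6): here $G\to1$, and $\sum_B\Delta(B)\det\Omega(B,Q)$ is a power of $\eta$ times a nonzero polynomial in $\Omega$. So each pivot maximizes, up to a factor $1+o(1)$, the product of its distances to the earlier pivots.

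For small $\varepsilon$, the first $m+1$ pivots therefore take one point from each pair. Before scaling, the remaining point $z_i'$ of pair $i$ then has distance product $\varepsilon w_i(1+O(\varepsilon))$. By (9), the next pivots are $z_0',\dots,z_{m-1}'$, and $z_m'$ is omitted.

Since $P_{j+1}(j+1)=\gamma^{-1}P_j(j)\,|z_{j+1}-z_j|$,
$$\lim_{\varepsilon\to0}|L^S_{z_0'}(z_m')|=\frac{P_m(m)}{\prod_{t=1}^m|z_t|}=\gamma^{-m}\prod_{j=0}^{m-1}\frac{|z_{j+1}-z_j|}{|z_{j+1}|}=\gamma^{-m}(3/2)^{m-1}.$$
Let $S'$ omit $z_0'$ instead. As $n=k+1$, both residual matrices have a single nonzero entry, and (2) gives
$$\frac{\|E_S\|}{\lambda_{k+1}}\ge\frac{\|E_S\|}{\|E_{S'}\|}=\frac{\det K(S',S')}{\det K(S,S)}\longrightarrow\gamma^{-2m}(3/2)^{k-3}.$$
The claim follows from $\gamma^{2m}<2$. ∎

### 4.3 Two or More Dimensions

The following examples lie in the plane, and hence in every $\mathbb R^d$ with $d\ge2$. They apply to both pivoting rules and to every $r$. Their proofs do not use the values of the nonzero entries of $\Omega$.

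**Theorem 4.10.** *Let $2\le k\le l$ and $n\ge10rl$. There is a planar dataset of diameter less than $2$, with $\lambda_{k+1}\le2n/\lfloor k/2\rfloor!$, on which the sparse sketch gives, with probability at least $0.9$,*
$$\|E_S\|\ge\frac n{40rl},\qquad\operatorname{cond}(S)\ge1+\frac n{40rl\beta}.$$

*Proof.* Let $m=\lfloor n/(10rl)\rfloor$. Choose distinct $t_1,\dots,t_{n-m}\in[0,1/2]$. The dataset consists of all the points $(t_i,0)$ and the $m$ points $(t_i,1)$ with $i\le m$. Placing $\lfloor k/2\rfloor$ points on each of the two segments and applying (2) and Lemma 4.2 gives the bound on $\lambda_{k+1}$.

With probability at least $1-rlm/n\ge0.9$, only lower points are sampled. The row of $Y$ at $(t_i,1)$ is then $e^{-1}$ times the row at $(t_i,0)$. Plain pivoting never selects the smaller row. Neither does strong pivoting, since an exchange would multiply the volume by $e>f$. So all anchors are lower points.

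Let $v$ equal $1$ at $(t_i,1)$ and $-e^{-1}$ at $(t_i,0)$ for $i\le m$, and $0$ elsewhere. Then $Kv$ vanishes at all lower points, so $\tilde K_Sv=0$. On the other hand,
$$\frac{v^TKv}{v^Tv}=\frac{1-e^{-2}}{(1+e^{-2})m}\sum_{i,j\le m}e^{-(t_i-t_j)^2}\ge\frac m2\ge\frac n{40rl}.$$
Both claims follow. ∎

For fixed $\beta$, Lemma 2.1 shows that $O(\log n)$ anchors of maximal determinant give condition number $1+o(1)$ on this dataset. Moreover, shortening the two segments makes $\lambda_3$ arbitrarily small and leaves the lower bounds intact. So in the plane the sparse selection does not satisfy (1) with any factor $M(n,k)$.

In this example the sketch overlooks a few points. In the next, a few points attract almost all the anchors, and the error falls on the bulk of the data. The reason is a discrete maximum principle for sums of Gaussians centered on a circle.

**Lemma 4.11.** *Let $\rho=1/50$. Let $F\ne0$ be a real linear combination of at most $N$ functions $e^{-\|x-z\|^2}$ with $z\in\mathbb R^2$, $\|z\|=\rho$. Let $\Gamma$ consist of $4N$ equally spaced points on the unit circle. If $F$ has a zero on the circle $\|x\|=\rho$, then*
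$$\max_{\Gamma}|F|>2\max_{\|x\|=\rho}|F| .$$

*Proof.* Write $F=e^{-\|x\|^2}u$. In polar coordinates $(t,\phi)$,
$$u=\sum_{j=1}^N\alpha_je^{2\rho t\cos(\phi-\phi_j)}=\sum_{\nu\in\mathbb Z}a_\nu I_{|\nu|}(2\rho t)e^{i\nu\phi},\qquad a_\nu=\sum_{j=1}^N\alpha_je^{-i\nu\phi_j},$$
where $I_\nu(2z)=\sum_{p\ge0}z^{2p+\nu}/(p!\,(p+\nu)!)$. Put $b_\nu=a_\nu I_{|\nu|}(2\rho)$ and $b_*=\max_\nu|b_\nu|>0$. Note that $|b_{-\nu}|=|b_\nu|$.

The sequence $a_\nu$ satisfies the recurrence with characteristic polynomial $\prod_j(\zeta-e^{-i\phi_j})$, whose coefficients are bounded by $\binom Np$. The series for $I_\nu$ gives $I_\nu(2\rho)\le(\rho/\nu)I_{\nu-1}(2\rho)$. Therefore
$$|b_\nu|\le\sum_{p=1}^N\binom Np\Big(\frac\rho N\Big)^p|b_{\nu-p}|,\qquad\nu\ge2N .$$
Since $(1+5\rho/N)^N-1<1$, induction gives $|b_\nu|\le5^{2N-1-\nu}b_*$ for all $\nu\ge0$. Thus $\sum_{|\nu|\ge2N}|b_\nu|\le b_*/2$, and $b_*=|b_{\nu_0}|$ for some $|\nu_0|<2N$.

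Rotate so that $\Gamma$ contains the angle $0$. The average of $ue^{-i\nu_0\phi}$ over $\Gamma$ is $\sum_{p\in\mathbb Z}b_{\nu_0+4Np}$, which has modulus at least $b_*/2$. Hence $\max_\Gamma|F|\ge b_*/(2e)$.

On the inner circle, use $I_\nu(2\rho^2)\le\rho^\nu I_\nu(2\rho)$. Subtracting the value of $u$ at its zero removes the constant term, so
$$|F|\le|u|\le2b_*\sum_{\nu\ne0}\rho^{|\nu|}=4b_*/49 .$$
Finally, $1/(2e)>8/49$. ∎

**Theorem 4.12.** *Let $n\ge40(rl)^2$. Let $X$ consist of $4rl$ equally spaced points on the unit circle and $n-4rl$ equally spaced points on the concentric circle of radius $1/50$. With probability at least $0.9$, for every $k\le l$, the sparse sketch gives*
$$\|K-\tilde K_S\|\ge10^{-4}\,n .$$

*Proof.* With probability at least $1-4(rl)^2/n\ge0.9$, only inner points are sampled. Every vector in the range of $Y$ is then the restriction to $X$ of a sum as in Lemma 4.11, with $N=rl$. We claim that $S$ contains at most one inner point.

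For strong pivoting, suppose $s,s'\in S$ are distinct inner points. Let $F$ be the column of $YY_S^\dagger$ indexed by $s$. Then $F(s)=1$ and $F$ vanishes on the rest of $S$. Exchanging $s$ for $x$ multiplies the volume by at least $|F(x)|$, so $|F|\le f\le2$ on $X$. This contradicts Lemma 4.11.

For plain pivoting, suppose $s$ is the second inner pivot. Let $p$ be the unit vector along the component of its row orthogonal to the earlier pivot rows. Then $F=Yp$ vanishes at the earlier pivots, and $|F|$ attains its maximum over $X$ at $s$. This again contradicts the lemma.

Choose a unit vector $w\in\mathbb R^2$ orthogonal to the inner anchor, if there is one. The function
$$g(x)=(1-\|x\|^2)\,\langle x,w\rangle\,e^{-\|x\|^2}$$
vanishes on $S$. After rotating $w$ to the first axis, $\|g\|_{\mathcal H}^2=\frac12+\frac68+\frac28=\frac32$. The mean of $\langle x,w\rangle^2$ over the inner points is $\rho^2/2$, and there are at least $0.9n$ of them. By (3),
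$$\|E_S\|\ge0.3\,n\,\rho^2(1-\rho^2)^2e^{-2\rho^2}\ge10^{-4}n .\qquad∎$$

**Remark 4.13.** For every dataset, $k$ independent uniform anchors $J$ satisfy $\mathbb E\|E_J\|\le n/\sqrt k$, by the standard sampling argument (cf. [9]). Indeed, with unit feature vectors $\varphi_x\in\mathcal H$, the error is at most the Hilbert–Schmidt norm of $\sum_{x\in X}\varphi_x\otimes\varphi_x-\frac nk\sum_{x\in J}\varphi_x\otimes\varphi_x$. That norm has second moment at most $n^2/k$. So in the plane, pivoting on a sparse sketch can be worse than uniform sampling by an arbitrarily large factor. This comparison concerns the error in (1), not the condition number.

## 5 Conclusions

The dimension decides whether a few columns are enough to select the anchors of a Gaussian kernel preconditioner. On the line, every exchange ratio equals a Lagrange polynomial up to a factor depending only on the diameter. As a result, any $k$ columns support a rank revealing selection, and plain pivoting also succeeds when the spread is polynomial. In the plane, the sampled points can lie on a line or a circle that does not contain all the data, and no guarantee of the form (1) survives while $rl\le n/10$.

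The positive results cover $r=1$ and sign consistent sketches with larger $r$. For random signs with $r\ge2$, Remark 4.7 excludes a guarantee for every outcome, and a high probability guarantee on the line is left open. The effect of rounding errors, which matter when the sampled points are clustered, is not analyzed here.
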